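# Population recovery under interacting noise, and a reverse Bonami-Beckner inequality for local Markov dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In noisy population recovery, one learns a distribution on $\{0,1\}^n$ with at most $k$ atoms, up to additive error $\varepsilon$, from corrupted samples. Known algorithms assume that the bits are corrupted independently. We allow the noise to be any known continuous-time Markov process that runs for time $t$, whose updates involve at most $r$ bits, and in which each bit takes part in updates at total rate at most 1. For all fixed $r$ and $t$, we give an algorithm running in time polynomial in $n$, $k$, $1/\varepsilon$ and the description size of the noise. This covers Glauber dynamics on any bounded-degree graph, at any temperature, run for any constant time.

We also prove that such noise shrinks the $L_1$ norm of a $k$-sparse signed function by a factor of at most $k^c$, where $c=e^{O_r(1+t)}$ does not depend on $n$. An example with two-bit updates and time-dependent rates shows that $c$ must grow exponentially in $t$.

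## 1 Introduction

Suppose that a few ancestral genomes each give rise to many descendants, and that only the descendants can be sequenced. We would like to find the ancestors and their frequencies. If every site mutated on its own, this would be the usual noisy population recovery problem. But the mutation rate of a site depends on its neighbours, which are mutating too, so errors cause further errors. A single ancestral symbol then influences a growing region and becomes mixed with the noise there. Can the population still be recovered efficiently?

We use the following model. An *update* $u$ consists of a nonempty set $B_u\subseteq[n]$ and a stochastic matrix on $\{0,1\}^{B_u}$. It reads the bits in $B_u$ and rewrites them according to the matrix. An *$(r,t)$-local noise*, for $r\ge1$ and $t>0$, is a finite family of updates with piecewise constant rates $\lambda_u(s)\ge 0$, $s\in[0,t]$, such that

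$$|B_u|\le r\ \text{ for all }u,\qquad \sum_{u:\,i\in B_u}\lambda_u(s)\le1\ \text{ for all } i,s .$$

A noisy sample from a distribution $\pi$ is generated in two steps.

- Draw $X_0\sim\pi$.
- Apply each update $u$ at the times of an independent Poisson process of rate $\lambda_u(s)$, and output the final string $X_t$.

The learner knows the noise and an upper bound $k$ on $|\mathrm{supp}(\pi)|$. It must output a list containing every $x$ with $\pi(x)\ge\varepsilon$, and estimate $\pi$ on that list to within $\varepsilon$.

Flipping each bit independently with probability $(1-\mu)/2$ is the case $r=1$, $t=\ln(1/\mu)$. After rescaling time, the model also includes context-dependent mutation, Glauber dynamics on bounded-degree graphs, and voter or exclusion processes with bounded total rate at each vertex. Larger fixed alphabets can be encoded in bits. We assume no underlying geometry, reversibility or mixing property.

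Population recovery was introduced by Dvir et al. [DRWY12], and Moitra and Saks [MS13] solved it in polynomial time for independent erasures. For independent flips with fixed $\mu$, the dependence of the running time on $k$ was $k^{O(\log k)}$ in the work of Wigderson and Yehudayoff [WY12]. Lovett and Zhang [LZ14] reduced it to $k^{O(\log\log k)}$, and De, Saks and Tang [DST16] made it polynomial. All three algorithms invert the noise one coordinate at a time. We show that independence is unnecessary.

**Theorem 1.1.** *Fix $r\ge1$ and $t>0$. Population recovery under a known $(r,t)$-local noise can be solved, with success probability $2/3$, in time polynomial in $n$, $k$, $1/\varepsilon$ and the description size of the noise.*

The main tool of [LZ14] is a reverse Bonami-Beckner inequality, which says that independent noise cannot nearly annihilate a sparse signed function. We prove such an inequality for every local noise. For $f:\{0,1\}^n\to\mathbb R$, let $\|f\|_1=\sum_x|f(x)|$, and define its noisy version by

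$$(P^*f)(y)=\sum_x f(x)\Pr[X_t=y\mid X_0=x].$$

Throughout the paper,

$$\kappa=(7r)^{\lceil 11rt\rceil}.$$

**Theorem 1.2.** *For every $(r,t)$-local noise and every $f:\{0,1\}^n\to\mathbb R$ with $|\mathrm{supp}(f)|\le k$,*

$$\|P^*f\|_1\ge k^{-100\kappa^2}\|f\|_1 .$$

For independent noise, Lovett and Zhang conjectured that the exponent is linear in $t$ [LZ14, Problem 4.1]. No such bound is possible in our model.

**Theorem 1.3.** *Let $k\ge2$, $t\ge1$ and $c=2^{\lfloor (t-1)/2\rfloor}-1$. For some $n$ there are a $(2,t)$-local noise with time-dependent rates and a nonzero $f$ with $|\mathrm{supp}(f)|\le k$ such that*

$$\|P^*f\|_1\le k^{-c}\|f\|_1 .$$

*Population recovery under this noise, with $\varepsilon<1/k$, requires at least $k^c/3$ samples.*

Thus, for each fixed $r\ge2$, the best exponent in Theorem 1.2 is $e^{\Theta(t)}$ as $t\to\infty$.

**Related works.** For independent noise, populations of unbounded support are treated in [DOS17, PSW17], and unknown flip rates in [LZ17]. Borell's reverse inequality [Bor82] concerns nonnegative functions. Mossel, Oleszkiewicz and Sen [MOS13] extended it to reversible semigroups satisfying a modified log-Sobolev inequality. Theorem 1.2 is a counterpart of that extension for sparse signed functions, with locality as the hypothesis.

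Our proofs borrow from several sources. The plan of Section 3 is that of [LZ14], and Lemma 3.4 is a sharper count for their halving argument. Bounds on nested commutators are standard for quantum spin systems [Ara69, KMS16]. Claim 3.6 is a version of the known finite-time concentration for spin dynamics [CCR21], using the classical influence estimate of [Lig85]. The algorithm uses signed sampling as in error mitigation [TBG17] and the level-by-level search of [AS94]. Its last step follows [DST16].

**Proof overview.** The argument of [LZ14] multiplies two functions. One is the acceptance probability $Ph$ of a test $h$ that rejects distant strings, where $P$ is the noise operator. The other is a low-degree polynomial that separates nearby strings. For the product to be observable, multiplication by a monomial must be moved through the noise. If $A$ is that multiplication, this means forming $P^{-1}AP$.

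For independent noise, $P^{-1}AP$ acts on the same few bits as $A$. For interacting noise it is a series of nested commutators, and the standard convergence bound, uniform in $n$, holds only for short times. In the quantum setting the series can in fact diverge [Bou15].

We therefore never invert $P$. We look for an operator $\tilde A$ with $AP\approx P\tilde A$. We cut time into short intervals, truncate the series on each, and restart from the truncated operator, which is again a sum of operators on few bits. Each truncation error lies between two Markov operators, so it is never amplified. Each restart multiplies the degree and the logarithm of the norm by a constant. The total cost is therefore polynomial in the inverse accuracy, for every fixed $t$.

The same construction, applied to a sum of coordinates, yields the tests for distant strings. The algorithm must find these tests without knowing the support. We show that either a search through low-order moments ends quickly, or it reveals a test that removes one more distant string.

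**Paper organization.** Section 2 sets up notation. Sections 3, 4 and 5 prove Theorems 1.2, 1.1 and 1.3, respectively. Section 6 lists open problems.

## 2 Preliminaries

We identify strings with subsets of $[n]$. We write $|x|$ for Hamming weight, $x^S=\prod_{i\in S}x_i$, and $\langle f,g\rangle=\sum_xf(x)g(x)$. The symbol $\log$ denotes the base 2 logarithm. The *density* of $x$ on a nonempty set $W$ is $\rho_W(x)=|x\cap W|/|W|$. Operator norms are from $L_\infty$ to $L_\infty$, and $[A,B]=AB-BA$.

Let $K_u$ be the Markov operator of the update $u$, and let

$$L_s=\sum_u\lambda_u(s)(K_u-I),\qquad (P_{s,s'}g)(x)=\mathbb E[g(X_{s'})\mid X_s=x].$$

These transition operators have norm 1. Apart from finitely many times,

$$\partial_{s'}P_{s,s'}=P_{s,s'}L_{s'},\qquad \partial_sP_{s,s'}=-L_sP_{s,s'}.$$

We put $P=P_{0,t}$, whose adjoint is $P^*$, and write $\Pr_x$ for probability given $X_0=x$. Shifting the cube by a fixed string turns an $(r,t)$-local noise into another one.

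An operator is *supported on* $U\subseteq[n]$ if it is the tensor product of an operator on the coordinates in $U$ with the identity. Operators with disjoint supports commute. A *word on $U$* is a product of operators supported on $U$, each of which is either some $K_u$ or multiplication by a function bounded by 1. An *expansion* is a finite sum $A=\sum_\alpha c_\alpha V_\alpha$, where $V_\alpha$ is a word on a specified set $U_\alpha$. Its *degree*, *weight* and *load* are, respectively,

$$\max_\alpha|U_\alpha|,\qquad \sum_\alpha|c_\alpha|,\qquad \max_i\sum_{\alpha:\,i\in U_\alpha}|c_\alpha| .$$

The norm of $A$ is at most its weight.

We set $\gamma=30\kappa$, and note that $\kappa\ge7$ and $\kappa\ge re^{11rt}$. Algorithms receive the noise as a table of matrices and rates, and use unit-cost real arithmetic.

## 3 Lower bounding the norm under local noise

We prove Theorem 1.2 from three lemmas. The first moves a local operator through the noise.

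**Lemma 3.1.** *Let $b\ge1$ be an integer. Let $A$ be an expansion of degree at most $b$, weight $w$ and load $\ell$. There is an expansion $\tilde A$ of degree at most $\kappa b$, weight at most $we^{\kappa b}$ and load at most $\ell e^{\kappa b}$ such that*

$$\|AP-P\tilde A\|\le we^{-b}.$$

It gives the following replacement for [LZ14, Lemma 3.1].

**Corollary 3.2.** *Let $g,h:\{0,1\}^n\to[-1,1]$, where $g$ depends on at most $b$ coordinates. For every $f$,*

$$|\langle f,\,g\cdot Ph\rangle|\le e^{\kappa b}\|P^*f\|_1+e^{-b}\|f\|_1 .$$

*Proof.* Let $A$ be multiplication by $g$. Then $\langle f,APh\rangle$ is within $e^{-b}\|f\|_1$ of $\langle P^*f,\tilde Ah\rangle$, and $\|\tilde Ah\|_\infty\le e^{\kappa b}$. □

The second lemma says that a single noisy sample reveals the original density on any given large set.

**Lemma 3.3.** *For every nonempty $W\subseteq[n]$ and $0<\delta\le1/2$, there is a function $\Phi_{W,\delta}:\{0,1\}^n\to\mathbb R$ such that, for all $x$,*

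$$\Pr_x\big[\,|\Phi_{W,\delta}(X_t)-\rho_W(x)|\ge\delta/4\,\big]\le2\exp(-\delta^\gamma|W|).$$

The third lemma does not involve the noise.

**Lemma 3.4.** *Let $Y\subseteq\{0,1\}^n$ consist of at most $k$ strings, each of weight at most an integer $R$. On $Y$, the indicator of the zero string equals a $\pm1$ combination of at most $k\sum_{j\le\log k}\binom Rj$ conjunctions, each with at most $\log k$ literals.*

The lemmas are proved in Sections 3.1–3.3.

*Proof of Theorem 1.2.* The case $k=1$ is immediate, so let $k\ge2$. By scaling and shifting, assume that $\|f\|_1=1$ and $|f(0)|\ge1/k$. Set

$$d=\lfloor\log k\rfloor,\qquad b=2\gamma d,\qquad R=2^\gamma b .$$

Call $x\in\mathrm{supp}(f)$ *far* if $|x|>R$. Let $h(y)=1$ if $\Phi_{x,1/2}(y)<1/2$ for all far $x$, and $h(y)=0$ otherwise. Since $\rho_x(0)=0$ and $\rho_x(x)=1$, Lemma 3.3 gives

$$Ph(0)\ge1-2ke^{-b},\qquad Ph(x)\le2e^{-b}\quad\text{for far }x .$$

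Let $p$ be the polynomial that Lemma 3.4 gives for the remaining points of the support. It has at most $M=k(eR/d)^d$ terms, so $|p|\le M$ everywhere. As $k\le4^d$ and $\gamma\ge210$,

$$12kM\le(2^{\gamma+11}\gamma)^d\le e^{b}. \tag{1}$$

In particular, $Ph(0)\ge1/2$.

Only zero and the far points contribute to $\langle f,p\cdot Ph\rangle$. Applying Corollary 3.2 to each term of $p$, we get

$$\frac1{2k}\le|\langle f,p\cdot Ph\rangle|+2Me^{-b}\le Me^{\kappa b}\|P^*f\|_1+3Me^{-b}.$$

By (1), the last term is at most $1/(4k)$. Hence

$$\|P^*f\|_1\ge\frac{e^{-\kappa b}}{4kM}\ge e^{-(\kappa+1)b}\ge k^{-100\kappa^2},$$

where the last step uses $b\le60\kappa\log k$ and $\kappa\ge7$. □

### 3.1 Proof of Lemma 3.1

We first treat one short interval.

**Claim 3.5.** *Let $Q=P_{s_0,s_1}$ with $s_1-s_0\le1/(11r)$. Let $A$ have degree at most $d$, weight $w$ and load $\ell$. For each integer $N\ge1$ there is an expansion $A'$ of degree at most $d+Nr$, weight at most $2e^dw$ and load at most $2e^d\ell$ such that*

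$$\|AQ-QA'\|\le we^d2^{-N}.$$

*Proof.* Let $C=\sum c_\alpha V_\alpha$ be an expansion of degree at most $d'$, weight $w'$ and load $\ell'$. Then

$$[C,L_s]=\sum_\alpha\ \sum_{u:\,B_u\cap U_\alpha\ne\emptyset}c_\alpha\lambda_u(s)\,(V_\alpha K_u-K_uV_\alpha), \tag{2}$$

where we assign the new words the support $U_\alpha\cup B_u$. This expansion has degree at most $d'+r$ and weight at most $2d'w'$. In the load at a coordinate $i$, the terms with $i\in U_\alpha$ contribute at most $2d'\ell'$. The terms with $i\in B_u$ contribute at most $2\sum_{u:\,i\in B_u}\lambda_u(s)|B_u|\ell'\le2r\ell'$. So weight and load both grow by a factor of at most $2(d'+r)$.

For $s\in[s_0,s_1]$, define

$$A_0(s)=A,\qquad A_{j+1}(s)=\int_{s_0}^s[A_j(v),L_v]\,dv .$$

Thus $A_j(s)$ is an integral of $j$-fold commutators over a simplex of volume $(s-s_0)^j/j!$. Its degree is at most $d+jr$. Its weight and load are at most those of $A$ multiplied by

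$$\frac{(s_1-s_0)^j}{j!}\,2^j(d+jr)^j\le\Big(\frac2{11}\Big)^j\frac{(d/r+j)^j}{j!}\le e^d\Big(\frac{2e}{11}\Big)^j\le e^d2^{-j}. \tag{3}$$

Here we used $z^j/j!\le e^z$ for $z\ge0$.

Put $C(s)=\sum_{j<N}A_j(s)$ and $A'=C(s_1)$. Summing (3) gives the bounds on weight and load. For the error, the derivative telescopes:

$$\frac d{ds}\Big(P_{s_0,s}\,C(s)\,P_{s,s_1}\Big)=P_{s_0,s}\Big(\frac{dC}{ds}-[C(s),L_s]\Big)P_{s,s_1}=-P_{s_0,s}\,[A_{N-1}(s),L_s]\,P_{s,s_1}.$$

The expression being differentiated equals $AQ$ at $s_0$ and $QA'$ at $s_1$. The outer factors have norm 1, so

$$\|AQ-QA'\|\le\int_{s_0}^{s_1}\|[A_{N-1}(s),L_s]\|\,ds\le we^d2^{-N},$$

by the calculation in (3) with $j=N$. □

*Proof of Lemma 3.1.* Split $[0,t]$ into $J=\lceil11rt\rceil$ equal intervals, so that $P=Q_1\cdots Q_J$. Let $b_i=(7r)^ib$ and $A^{(0)}=A$. We construct $A^{(i)}$ with degree at most $b_i$, weight at most $we^{b_i}$ and load at most $\ell e^{b_i}$.

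Given $A^{(i)}$, apply Claim 3.5 to $Q_{i+1}$ with $d=b_i$ and $N=6b_i$, and call the result $A^{(i+1)}$. It satisfies the required bounds, because $(1+6r)b_i\le b_{i+1}$ and $2e^{2b_i}\le e^{b_{i+1}}$. Also,

$$\|A^{(i)}Q_{i+1}-Q_{i+1}A^{(i+1)}\|\le we^{2b_i}2^{-6b_i}\le we^{-2b_i}.$$

Take $\tilde A=A^{(J)}$, and note that $b_J=\kappa b$. We have

$$AP-P\tilde A=\sum_{i=0}^{J-1}Q_1\cdots Q_i\,\big(A^{(i)}Q_{i+1}-Q_{i+1}A^{(i+1)}\big)\,Q_{i+2}\cdots Q_J .$$

Its norm is at most $w\sum_ie^{-2b_i}\le2we^{-2b}\le we^{-b}$. □

### 3.2 Proof of Lemma 3.3

Let $\Delta_i(g)$ be the largest change in $g$ caused by flipping coordinate $i$.

**Claim 3.6.** *Suppose that $\max_i\Delta_i(g)\le D$ and $\sum_i\Delta_i(g)\le Dw$, where $D\ge1$. For all $x$ and $0<z\le1$,*

$$\Pr_x\big[\,|g(X_t)-Pg(x)|\ge zw\,\big]\le2\exp\Big(-\frac{z^2w}{4\kappa^2D^2}\Big).$$

*Proof.* Let $\phi$ be any function. If $i\notin B_u$, then $\Delta_i(K_u\phi)\le\Delta_i(\phi)$. If $i\in B_u$, then $\Delta_i(K_u\phi)\le\sum_{j\in B_u}\Delta_j(\phi)$. For small $\eta>0$, the operator $I+\eta L_s$ is a convex combination of $I$ and the $K_u$. Therefore

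$$\Delta_i\big((I+\eta L_s)\phi\big)\le\Delta_i(\phi)+\eta\sum_{u:\,i\in B_u}\lambda_u(s)\sum_{j\in B_u}\Delta_j(\phi).$$

Both $\max_i\Delta_i$ and $\sum_i\Delta_i$ thus grow by a factor of at most $1+\eta r$. The operator $P_{s,t}$ is a limit of products of such operators. So $g_s=P_{s,t}g$ satisfies

$$\max_i\Delta_i(g_s)\le De^{rt},\qquad \sum_i\Delta_i(g_s)\le Dwe^{rt}.$$

The update $u$ changes $g_s$ by at most $\theta_u=\sum_{i\in B_u}\Delta_i(g_s)$. We have

$$\theta_u\le rDe^{rt}\le\kappa D,\qquad \sum_u\lambda_u(s)\theta_u^2\le rD^2we^{2rt}.$$

Let $|\beta|\le1/(\kappa D)$ and $F(s)=(P_{0,s}e^{\beta g_s})(x)$. Using $e^y-1-y\le y^2$ for $|y|\le1$, we get

$$F'(s)=P_{0,s}\big(L_se^{\beta g_s}-\beta e^{\beta g_s}L_sg_s\big)(x)\le\beta^2rD^2we^{2rt}F(s).$$

Since $tre^{2rt}\le\kappa^2$, integration gives

$$\mathbb E_x\,e^{\beta(g(X_t)-Pg(x))}=F(t)/F(0)\le e^{\beta^2\kappa^2D^2w}.$$

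Now apply Markov's inequality with $\beta=\pm z/(2\kappa^2D^2)$. □

*Proof of Lemma 3.3.* Let $A$ be multiplication by $\sum_{i\in W}y_i$. As an expansion it has degree 1, weight $w=|W|$ and load 1. Apply Lemma 3.1 with $b=\lceil\ln(8/\delta)\rceil$, and put $\Lambda=e^{\kappa b}\le\delta^{-6\kappa}$. Define

$$g=\tilde A\mathbf 1,\qquad \Phi_{W,\delta}=g/w .$$

Since $P\mathbf 1=\mathbf 1$, we have $|P\Phi_{W,\delta}(x)-\rho_W(x)|\le\delta/8$ for every $x$.

If $V$ is a word on $U$, then $V\mathbf 1$ is bounded by 1 and depends only on the coordinates in $U$. The load bound therefore gives $\Delta_i(g)\le2\Lambda$. The weight and degree bounds give $\sum_i\Delta_i(g)\le2\kappa b\,\Lambda w\le2\Lambda^2w$.

Apply Claim 3.6 with $D=2\Lambda^2$ and $z=\delta/8$. The lemma follows, because

$$\frac{z^2}{4\kappa^2D^2}=\frac{\delta^2}{2^{10}\kappa^2\Lambda^4}\ge\delta^{12+26\kappa}\ge\delta^\gamma. \qquad □$$

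### 3.3 Proof of Lemma 3.4

For $H\subseteq[n]$, let $Z_H(y)=\prod_{i\in H}(1-y_i)$. We prove the following by induction on $|H|$. On any set $Y$, the function $Z_H$ is a $\pm1$ combination of terms $y^SZ_T(y)$, with $S,T\subseteq H$, such that:

1. $|S|+|T|\le\log|Y|$;
2. every $S$ is contained in a member of $Y$;
3. different terms have different sets $S$.

If $Y$ is empty, use the empty sum. Otherwise, if $H$ is empty, use the single term 1.

Suppose that some $i\in H$ belongs to more than half of the members of $Y$. Write $Z_H=(1-y_i)Z_{H\setminus\{i\}}$, and expand the second factor on $\{y\in Y:y_i=0\}$. This set has size less than $|Y|/2$, so the extra literal respects condition 1. The other two conditions are inherited.

If there is no such $i$, write

$$Z_H=1-\sum_{i\in H}y_i\,Z_{H\cap[i-1]},$$

and expand $Z_{H\cap[i-1]}$ on $\{y\in Y:y_i=1\}$. This set has size at most $|Y|/2$ and all its members contain $i$, which gives conditions 1 and 2. Every $S$ arising from the $i$-th summand has largest element $i$, which gives condition 3.

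Finally take $H=[n]$. There are at most $k\sum_{j\le\log k}\binom Rj$ possible sets $S$. □

## 4 The recovery algorithm

The proof above chose its test and its polynomial using the support. An algorithm does not know the support, and strings that are too rare to be found can still bias an estimator with large coefficients. The next proposition needs neither a list of candidates nor a lower bound on the nonzero probabilities. In this section $r$ and $t$ are fixed, and "polynomial" has the same meaning as in Theorem 1.1.

**Proposition 4.1.** *Let $|\mathrm{supp}(\pi)|\le k$. Given a subcube $\mathcal C\subseteq\{0,1\}^n$ and noisy samples, one can estimate $\pi(\mathcal C)$ to within $\varepsilon$, with failure probability at most $\zeta$, in time that is polynomial also in $\log(1/\zeta)$.*

*Proof of Theorem 1.1.* As in [DRWY12], extend prefixes one bit at a time. Estimate the probability of each extension to within $\varepsilon/4$, and keep those whose estimate is at least $\varepsilon/2$. If all estimates are accurate, every prefix of probability at least $\varepsilon$ survives, and at most $4/\varepsilon$ prefixes survive at each length. This takes $O(n/\varepsilon)$ calls to Proposition 4.1. We choose $\zeta$ small enough for a union bound over these calls. □

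To prove the proposition, shift the cube so that $\mathcal C=\{x:x\cap H=\emptyset\}$. All sets $S$ and $W$ below are subsets of $H$. Let $b\ge3$ be an integer, to be chosen of order $\log(2k/\varepsilon)$, and put

$$q=\gamma+1,\qquad \Gamma=16^qb,\qquad R=4\Gamma,\qquad \sigma=3e^{-b},\qquad \tau=16e^{-b}.$$

### 4.1 Tests and moments

The expansion $\tilde A$ may be too long to write down, but we can sample from it.

**Claim 4.2.** *In Lemma 3.1, let $A$ be multiplication by $y^S$ or by $\sum_{i\in W}y_i$, and call the integer parameter $b'$. Let $h$ take values in $[0,1]$, and suppose that we can toss a coin of bias $h(y')$ for any given $y'$. Given $y$, we can then generate a random variable with mean $(\tilde Ah)(y)$ and absolute value at most $we^{\kappa b'}$. This takes one coin toss, and time polynomial in $b'$, $n$ and the description size of the noise.*

*Proof.* Start with a uniformly random term of $A$ and the multiplier $w$. Simulate each application of Claim 3.5 as follows.

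1. Choose $j\in\{0,\dots,N-1\}$ with probability $2^{-j-1}$.
2. Choose $j$ independent uniform times in $[s_0,s_1]$ and sort them as $v_1\le\dots\le v_j$.
3. For $i=1,\dots,j$, choose an update $u$ meeting the current support with probability $\lambda_u(v_i)/(d+jr)$. Replace the current word $V$ by $VK_u$ or $-K_uV$, with equal probability.
4. Multiply the multiplier by $2^{j+1}\cdot(s_1-s_0)^j\,2^j(d+jr)^j/j!$.

With any leftover probability in steps 1 and 3, output zero. By (2), the procedure is unbiased. By (3), the factor in step 4 is at most $2e^d$, so the final multiplier obeys the weight bound of Lemma 3.1. The final word has at most $1+\kappa b'$ letters.

To evaluate the word on $h$ at $y$, read it from left to right. Apply each update to the current string, and record the value of each multiplication letter at the current string. At the end, toss the coin. Output the product of the signed multiplier, the recorded values and the coin. □

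A *test* is a pair $(W,\delta)$ with $\delta\in\{1/2,1/4,\dots\}$ and $|W|=b\delta^{-\gamma}$. On input $y$, it estimates $\Phi_{W,\delta}(y)$ to within $\delta/4$ with failure probability at most $e^{-b}$. It accepts if the estimate is below $\delta/2$. By Claim 4.2 with $h=\mathbf 1$ and Hoeffding's inequality, $O(b\delta^{-12\kappa-2})=O(n)$ trials suffice. By Lemma 3.3, when the test is applied to a noisy version of $x$:

- if $\rho_W(x)=0$, it accepts with probability at least $1-\sigma$;
- if $\rho_W(x)\ge\delta$, it accepts with probability at most $\sigma$.

The algorithm keeps a list of tests, initially empty. Let $h(y)$ be the probability that all of them accept $y$, and define

$$\nu(x)=\pi(x)\,Ph(x),\qquad m(S)=\sum_{x\supseteq S}\nu(x).$$

Call $x\in\mathrm{supp}(\pi)$ *removed* if $\rho_W(x)\ge\delta$ for some listed test. The removed strings have total $\nu$-weight at most $\sigma$.

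For $|S|\le R$ we can compute an estimate $\tilde m(S)$ with

$$|\tilde m(S)-m(S)|\le\tau/2. \tag{4}$$

Indeed, let $A$ be multiplication by $y^S$, and apply Lemma 3.1 with parameter $R$. Then $m(S)=\langle\pi,APh\rangle$ is within $e^{-R}\le\tau/4$ of $\mathbb E[(\tilde Ah)(X_t)]$. By Claim 4.2, this expectation can be estimated to within $\tau/4$ from $e^{O(b)}\log(1/\zeta')$ fresh samples, with failure probability $\zeta'$.

From now on we assume that (4) holds for all estimates made. In particular, $m(S)$ and $\tilde m(S)$ are within a factor of 2 whenever $\tilde m(S)\ge\tau$.

### 4.2 Finding the tests

A *round* builds families $\mathcal D_0,\mathcal D_1,\dots$, where $\mathcal D_j$ consists of sets of size $j$. Each moment is estimated at most once per round. Start with $\mathcal D_0=\{\emptyset\}$ if $\tilde m(\emptyset)\ge\tau$, and with $\mathcal D_0$ empty otherwise. While $\mathcal D_j$ is nonempty, do the following.

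1. For all $S\in\mathcal D_j$ and $i\in H\setminus S$, compute $\tilde m(S\cup\{i\})$.
2. Look for $S\in\mathcal D_j$ and $\delta\in\{1/2,1/4,\dots\}$ such that at least $b\delta^{-\gamma}$ coordinates $i\in H\setminus S$ satisfy
$$\tilde m(S\cup\{i\})\ge\max\{\tau,\,8\delta\,\tilde m(S)\}.$$
If they exist, let $W$ consist of $b\delta^{-\gamma}$ such coordinates, add the test $(W,\delta)$ to the list, and start a new round.
3. Otherwise, let $\mathcal D_{j+1}$ consist of the sets $S$ of size $j+1$ with $\tilde m(S)\ge\tau$ whose subsets of size $j$ all lie in $\mathcal D_j$.

The search stops when a round reaches an empty family.

**Claim 4.3.** *Each new test removes a string that was not removed before. Hence at most $k$ tests are added.*

*Proof.* For $S$, $W$ and $\delta$ as in step 2,

$$\sum_{x\supseteq S}\nu(x)\rho_W(x)=\frac1{|W|}\sum_{i\in W}m(S\cup\{i\})\ge\frac\tau4+2\delta\,\tilde m(S)\ge\frac\tau4+\delta\,m(S).$$

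Strings with $\rho_W(x)<\delta$ contribute at most $\delta\,m(S)$ to the left side. So the strings with $\rho_W(x)\ge\delta$ have $\nu$-weight at least $\tau/4>\sigma$. They cannot all have been removed already. □

**Claim 4.4.** *In each round, $\sum_j|\mathcal D_j|\le e^R$, and no set of size $R$ is retained.*

*Proof.* Suppose that step 2 finds no test at level $j$, and let $S\in\mathcal D_j$. For each $i\in H\setminus S$ with $\tilde m(S\cup\{i\})\ge\tau$, put $\theta_i=\tilde m(S\cup\{i\})/\tilde m(S)$. Then $0<\theta_i\le4$, so $\theta_i\in[8\delta,16\delta)$ for some $\delta\in\{1/2,1/4,\dots\}$. Fewer than $b\delta^{-\gamma}$ coordinates correspond to each $\delta$. Therefore

$$\sum_i\theta_i^q\le\sum_\delta b\delta^{-\gamma}(16\delta)^q=\Gamma .$$

Each member of $\mathcal D_{j+1}$ extends $j+1$ members of $\mathcal D_j$. It follows that

$$(j+1)\sum_{S\in\mathcal D_{j+1}}\tilde m(S)^q\le\Gamma\sum_{S\in\mathcal D_j}\tilde m(S)^q .$$

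As $\tilde m(\emptyset)\le2$, every family constructed satisfies

$$|\mathcal D_j|\le(2/\tau)^q\,\frac{\Gamma^j}{j!}\le e^\Gamma\,\frac{\Gamma^j}{j!}.$$

The sum over $j$ is at most $e^{2\Gamma}\le e^R$. Also $\Gamma^j/j!\le e^{e\Gamma-j}$, so the bound is less than 1 at $j=R=4\Gamma$. □

Thus the search makes at most $(k+1)(ne^R+1)$ estimates, all on sets of size at most $R$.

### 4.3 Proof of Proposition 4.1

We use the following theorem of Moitra and Saks [MS13], in the form stated in [DST16, Theorem 1.2].

**Theorem 4.5 (Moitra and Saks).** *For $0<\mu,\eta<1$ and an integer $R\ge1$, there is an efficiently computable $v\in\mathbb R^{R+1}$ with $\|v\|_\infty\le(2/\eta)^{(1/\mu)\log(2/\mu)}$ such that*

$$\psi(i)=\sum_{j=0}^iv_j\binom ij\mu^j(1-\mu)^{i-j}$$

*satisfies $|\psi(i)-1_{i=0}|\le\eta$ for $0\le i\le R$.*

Take $\mu=16^{-q-1}$ and $\eta=\varepsilon/2$. Expanding $(1-\mu)^{i-j}$ gives $\psi(i)=\sum_lc_l\binom il$, where

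$$c_l=\mu^l\sum_{j\le l}(-1)^{l-j}\binom ljv_j,\qquad |c_l|\le(2\mu)^l\|v\|_\infty .$$

Let $\mathcal D=\bigcup_j\mathcal D_j$ be the family from the final round. Put $\hat m(S)=\tilde m(S)$ if $S\in\mathcal D$ and $\tilde m(S)\ge4k\tau$, and $\hat m(S)=0$ otherwise. The algorithm outputs

$$E=\sum_Sc_{|S|}\,\hat m(S).$$

Call $x$ *heavy* if $\nu(x)\ge2\tau$. Let $\nu'$ be the restriction of $\nu$ to the heavy strings, and let $m'(S)=\sum_{x\supseteq S}\nu'(x)$. The other strings have total $\nu$-weight at most $2k\tau$.

By (4) and induction on size, every $S$ with $m(S)\ge2\tau$ belongs to $\mathcal D$. So if $x$ is heavy, all subsets of $x\cap H$ lie in $\mathcal D$, and $|x\cap H|<R$ by Claim 4.4. We compare $\hat m$ with $m'$ in two cases.

- Suppose that $S$ lies in no heavy string. Then $m(S)\le2k\tau$, so $\hat m(S)=m'(S)=0$.
- Suppose that $S$ lies in a heavy string. If $\tilde m(S)\ge4k\tau$, then $|\hat m(S)-m'(S)|\le2k\tau+\tau/2$. Otherwise $\hat m(S)=0$ and $m'(S)\le4k\tau+\tau/2$. Either way, the difference is at most $5k\tau$.

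Sum over the subsets of $x\cap H$ for the at most $k$ heavy strings $x$. Since $2\mu R=b/2$, we obtain

$$\Big|E-\sum_Sc_{|S|}m'(S)\Big|\le5k^2\tau\|v\|_\infty(1+2\mu)^R\le80k^2\|v\|_\infty e^{-b/2}.$$

Next, $\sum_Sc_{|S|}m'(S)=\sum_x\nu'(x)\psi(|x\cap H|)$, which is within $\varepsilon/2$ of $\nu'(\mathcal C)$. Finally, every $x\in\mathcal C$ has density zero on each tested set, so $Ph(x)\ge1-k\sigma$. Hence

$$0\le\pi(\mathcal C)-\nu'(\mathcal C)\le k\sigma+2k\tau=35ke^{-b}.$$

Altogether,

$$|E-\pi(\mathcal C)|\le\frac\varepsilon2+80k^2\|v\|_\infty e^{-b/2}+35ke^{-b}.$$

The parameter $\mu$ depends only on $r$ and $t$, and the bound on $\|v\|_\infty$ does not depend on $b$. So some $b=O_{r,t}(\log(2k/\varepsilon))$ makes the error at most $\varepsilon$.

For this $b$, both the number of estimates and the cost of each are polynomial. Choose $\zeta'$ so that all the estimates satisfy (4) except with probability $\zeta$. Abort if a bound from Claim 4.3 or 4.4 is exceeded, which can happen only when (4) fails. □

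## 5 The exponent must grow exponentially

The example spreads one bit into a parity whose length doubles in each phase. In this section $\pi$ denotes the usual constant, and $\chi_S(y)=(-1)^{|y\cap S|}$.

*Proof of Theorem 1.3.* Let $J=\lfloor(t-1)/2\rfloor$. First consider a block of $N=2^J$ bits and the function $f_0=1_{00\cdots0}-1_{10\cdots0}$.

For time $\ln2$, set each bit other than the first to 1 at rate 1. These bits become independent and exactly uniform. So $f_0$ becomes $2^{1-N}\chi_{\{1\}}$, which has the same $L_1$ norm as $f_0$.

Next we define an update on two bits $i,i'$. The signs $\phi=\chi_{\{i\}}$ and $\phi'=\chi_{\{i,i'\}}$ determine these bits. Let the update be the permutation $(\phi,\phi')\mapsto(-\phi',\phi)$. Its operator $K$ satisfies $K^*\phi=\phi'$ and $K^*\phi'=-\phi$. Hence

$$e^{s(K^*-I)}\phi=e^{-s}(\phi\cos s+\phi'\sin s).$$

Running the update at rate 1 for time $\pi/2$ therefore maps $\chi_{\{i\}}$ exactly to $e^{-\pi/2}\chi_{\{i,i'\}}$.

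In phase $j=1,\dots,J$, do this simultaneously on the disjoint pairs $(i,\,i+2^{j-1})$ for $1\le i\le2^{j-1}$. The phase maps $\chi_{[2^{j-1}]}$ to $e^{-2^{j-1}\pi/2}\chi_{[2^j]}$. The total time used is $\ln2+J\pi/2\le t$, and we set all rates to zero afterwards. The result is a $(2,t)$-local noise that multiplies the norm of $f_0$ by $e^{-c\pi/2}$, where $c=2^J-1$.

Now take $d=\lfloor\log k\rfloor$ independent blocks and $f=f_0^{\otimes d}$. Its support has size $2^d\le k$. Since $k\le4^d\le e^{d\pi/2}$,

$$\|P^*f\|_1=e^{-cd\pi/2}\|f\|_1\le k^{-c}\|f\|_1 .$$

After normalization, the positive and negative parts of $f$ are uniform distributions on disjoint sets of size $2^{d-1}\le k/2$. Recovery with error less than $1/k$ distinguishes them. Their noisy versions are at statistical distance at most $k^{-c}$, so success probability $2/3$ requires at least $k^c/3$ samples. □

## 6 Open problems

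The example in Section 5 relies on switching the rates at exact times.

**Problem 6.1.** *What is the best exponent in Theorem 1.2 when the rates do not depend on time? Is it $O_r(1+t)$ for reversible dynamics?*

The exponent in the running time of our algorithm is doubly exponential in $t$, so it does not match Theorem 1.3.

**Problem 6.2.** *Can population recovery under local noise be solved in polynomial time with exponent $e^{O_r(1+t)}$?*

Our proofs combine low-degree polynomials with a global test. They leave unresolved the question of Lovett and Zhang [LZ14, Problem 4.2], whether every $k$-sparse function has a Fourier coefficient of degree $O(\log k)$ and relative size $k^{-O(1)}$.
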